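# Exponential Hardness of Properly Learning an Intersection of Two Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning an intersection of two halfspaces when the hypothesis must be an intersection of halfspaces but may use any number of them. Alekhnovich, Braverman, Feldman, Klivans and Pitassi proved that the problem is hard if this number is a constant. We remove the restriction and show that the problem takes exponential time. Assuming that, for some $\lambda>0$, 3SAT on $N$ variables has no randomized algorithm with running time $2^{O(N^\lambda)}$, we prove the following:

- For some $\delta>0$, no such learner runs in time $2^{n^\delta}\mathrm{poly}(1/\epsilon)$. This holds on the Boolean cube, when the target is the AND of two majorities on disjoint sets of variables. With unrestricted hypotheses, the same class is known to be learnable in time $n^{O(\log n)}\mathrm{poly}(1/\epsilon)$.
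- For error $\epsilon=1/n$, such a learner needs time $2^{n^{1/(\log\log n)^{O(1)}}}$.

The main new ingredient is a distribution of negative examples built from a cubic polynomial. A satisfying assignment yields two halfspaces that together reject all of them. If there is no satisfying assignment, every halfspace that accepts the positive examples rejects only an exponentially small fraction. The first result does not use the PCP theorem.

## 1 Introduction

Hardness results for proper learning usually limit the size of the hypothesis. They leave open whether a learner can escape by writing down a longer hypothesis of the same kind. Alekhnovich et al. [ABFKP05] set out to close this escape. For DNF formulae of growing size they succeeded, proving a lower bound of the form $2^{n^{\Omega(1)}}$ on the running time, with no other limit on the output. For an intersection of two halfspaces they could rule out only very short hypotheses.

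This paper proves the exponential lower bound for two halfspaces. One halfspace is properly learnable in polynomial time by linear programming. With a second halfspace the problem takes exponential time, however many halfspaces the learner is willing to output.

### 1.1 Previous Work

Blum and Rivest [BR92] showed that it is NP-hard to fit an intersection of two halfspaces to data. Alekhnovich et al. [ABFKP05] used hypergraph coloring to extend this to hypotheses with any constant number of halfspaces. Under a quasipolynomial-time assumption they reached $O((\log\log n)^{1/3})$ halfspaces. Khot and Saket [KS11] proved that even weak learning is hard when the hypothesis is an arbitrary function of a constant number of halfspaces. Ghoshal and Saket [GS21] proved this on the Boolean cube. We know of no published result that excludes superpolynomially many halfspaces when the target has two.

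Representation-independent hardness is known under cryptographic assumptions [KS09, DV21, Tie24], but the bounds are superpolynomial only when the number of halfspaces in the target grows. For two halfspaces there are unconditional lower bounds on threshold degree [She13] and dimension complexity [BJ26]. These concern learners that fit one linear threshold function over a fixed set of features.

On the algorithmic side, Alman, Patel and Servedio [APS26] learn two arbitrary halfspaces improperly in time $2^{\tilde O(\sqrt n)}$. Klivans, O'Donnell and Servedio [KOS04] learn two halfspaces of polynomial weight in time $n^{O(\log n)}$, using polynomial threshold functions as hypotheses.

In the correspondence between learning and proof search proposed in [ABFKP05], intersections of halfspaces are paired with Cutting Planes. Gaps between polynomial and exponential proof size are now known to be NP-hard for Resolution [AM20] and for Cutting Planes [GKMP20]. We obtain a gap between two and exponentially many halfspaces, by a different method.

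### 1.2 Our Results

We write the cube as $\{\pm1\}^n$. For $A\subseteq[n]$, let $\mathrm{MAJ}_A(y)=1$ if $\sum_{i\in A}y_i>0$, and $0$ otherwise. The class of *two majorities* consists of the functions $\mathrm{MAJ}_{A}\wedge\mathrm{MAJ}_{A'}$ with $A\cap A'=\emptyset$. A lower bound for this class applies to intersections of two halfspaces, both on the cube and in $\mathbb R^n$.

#### 1.2.1 An Exponential Lower Bound

**Theorem 1** *For every $\lambda>0$ and $c\ge1$ there is $\delta>0$ with the following property. If two majorities are learnable by intersections of halfspaces in time $2^{O(n^\delta+\log^c(1/\epsilon))}$, then 3SAT on $N$ variables has a bounded-error randomized algorithm with running time $2^{O(N^\lambda)}$.*

Taking $c=2$ covers every polynomial dependence on $1/\epsilon$ with a single $\delta$. Exhaustive search learns the class in time $2^{O(n)}\mathrm{poly}(1/\epsilon)$. So if 3SAT needs randomized time $2^{N^{\Omega(1)}}$, the proper complexity of this class is $2^{n^{\Theta(1)}}$, while its improper complexity is at most quasipolynomial. The assumption is unaffected by the recent, slightly subexponential algorithms for 3SAT (see [MIT26]).

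#### 1.2.2 Hardness at Inverse-Polynomial Error

The proof of Theorem 1 calls the learner with an error that is exponentially small in a small power of $n$. Nearly the same bound holds at error $1/n$.

**Theorem 2** *There is a constant $a$ with the following property. If two majorities are learnable to error $1/n$ by intersections of halfspaces in time $2^{O(n^{1/(\log\log n)^a})}$, then 3SAT on $N$ variables has a bounded-error randomized algorithm with running time $2^{N^{o(1)}}$.*

### 1.3 Our Approach

#### 1.3.1 Rejecting Every Negative Example with Two Halfspaces

Positive examples impose linear inequalities on the weight vector of each halfspace in the hypothesis. We use them to force this vector to be a fractional solution of a linear program. A fractional solution behaves like an average of assignments, and a negative example is a polynomial to be averaged.

An assignment determines a sum $L$ of $m$ random signs, with $m$ odd. Our polynomial is
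$$p(L)=L(L+2r)^2,\qquad r=\lceil\sqrt m\rceil .$$
It has the same sign as $L$, so one of $p(L)$ and $p(-L)$ is always negative. These two values give the two target halfspaces. However, the mean of $p(L)$ is positive. If a fractional solution is spread thinly over many values, its average of $p$ concentrates around that mean, and is negative with exponentially small probability.

#### 1.3.2 Forcing Fractional Solutions to Be Flat

We need a linear program all of whose solutions are spread thinly when the formula is unsatisfiable. For Theorem 1 we use variables in the style of Sherali and Adams [SA90] for the low-degree extension of an assignment [BFLS91]. The program has polynomially many variables and subexponentially many inequalities. The inequalities certify the distance of the code for pairs of fractional solutions. Distance certificates of this kind have been used for list decoding [JST23].

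For Theorem 2 we derive the program from a low-error PCP, much as in the hardness results for quadratic programming [BR95].

#### 1.3.3 Passing to the Cube

We replace each real coordinate by many slightly biased bits. To analyze an arbitrary halfspace on these bits, we split its weights into a head and a tail. This adapts the critical index method [Ser07, DGJSV10], which was used for hardness of learning in [FGRW12]. A coupling then handles exponentially many halfspaces at once.

## 2 Preliminaries

### 2.1 Learning Model

A halfspace is a set $\{y:\langle u,y\rangle\ge\theta\}$ with arbitrary real $u$ and $\theta$. A class is *learnable by intersections of halfspaces in time $T(n,\epsilon)$* if some algorithm does the following for every target in the class and every distribution. Given $\epsilon$ and independent labeled examples, it runs for at most $T(n,\epsilon)$ steps. With probability at least $2/3$, it outputs a list of halfspaces whose intersection has error at most $\epsilon$. The only bound on the length of the list is the running time.

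### 2.2 Probabilistic Tools

Hoeffding's inequality states that for independent $\pm1$-valued variables $y_i$, a vector $u\neq0$ and $s>0$,
$$\Pr\Big[\sum_i u_i(y_i-\mathbf E y_i)\le -s\|u\|_2\Big]\le \exp(-s^2/2).$$
The hypercontractive inequality [O'D14, Theorem 9.21] implies that if $F$ is a polynomial of degree at most 3 in independent uniform signs and $s\ge2$, then
$$\mathbf E|F|^s\le (s^3\,\mathbf E F^2)^{s/2}.\tag{1}$$
We also use a standard form of the fourth moment method [Ber97].

**Lemma 3** *If $\mathbf EZ=0$, $\mathbf EZ^2=V>0$ and $\mathbf EZ^4\le KV^2$, then $\Pr[Z\le-\frac14\sqrt{V/K}]\ge 1/(16K)$.*

**Proof:** Hölder's inequality gives $V\le(\mathbf E|Z|)^{2/3}(\mathbf EZ^4)^{1/3}$, so $\mathbf E|Z|\ge\sqrt{V/K}$. Thus $Z^-=\max(-Z,0)$ has mean at least $\frac12\sqrt{V/K}$ and second moment at most $V$. By the Paley–Zygmund inequality, $Z^-$ is at least half its mean with probability at least $(\mathbf EZ^-)^2/(4V)\ge1/(16K)$. □

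### 2.3 Solvable and Flat Systems

Both reductions pass through the following promise problem.

**Definition 4** *A* system *has variables $z_1,\dots,z_d$, nonempty* blocks *$B_1,\dots,B_m\subseteq[d]$, which may overlap, and $M\ge 1$* constraints. *A constraint is an affine function $C(z)=C_0+\sum_{e}C_ez_e$ with rational coefficients satisfying $|C_0|+\sum_e|C_e|\le1$.*

- *The system is* solvable *if some $z\in\{0,1\}^d$ has $C(z)\ge0$ for every constraint and has a 1 in every block.*
- *The system is* $(\tau,\zeta)$-flat *if every $z\in[0,1]^d$ with $C(z)\ge-\zeta$ for every constraint satisfies*
$$\frac1m\sum_{i=1}^m\max_{e\in B_i}z_e\le\tau .$$

Throughout, $1/\tau$ and $1/\zeta$ are positive integers.

## 3 Hardness in Real Space

In this section and the next, fix a system, parameters $\tau,\zeta$, and an integer $b\ge3$ such that
$$400(b+1)^3\tau\le1.\tag{2}$$
We construct a finite set $P$ of positive points and a distribution $Q$ of negative points. If $m$ is even we first discard one block, so from now on $m$ is odd. A solvable system remains solvable, and a $(\tau,\zeta)$-flat system remains $(2\tau,\zeta)$-flat.

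### 3.1 The Examples

Let $r=\lceil\sqrt m\rceil$ and $p(L)=L(L+2r)^2$. If $L=G_1+\dots+G_m$ with $G_i\in\{\pm1\}$, then expanding and using $G_i^2=1$ gives
$$p(L)=\sum_{I\subseteq[m],\,|I|\le3}\kappa_{|I|}\prod_{i\in I}G_i,\tag{3}$$
where
$$\kappa_0=4rm,\qquad \kappa_1=3m-2+4r^2,\qquad \kappa_2=8r,\qquad \kappa_3=6 .$$

Let $E$ be the index set consisting of a symbol $*$, the elements of $[d]$, and all pairs $(I,\alpha)$ with $I\subseteq[m]$, $1\le|I|\le3$ and $\alpha\in\prod_{i\in I}B_i$. Let $\mathcal F$ be the following set of linear forms on $\mathbb R^E$:

- $C_0z_*+\sum_{e\in[d]}C_ez_e$, for each constraint $C$;
- $z_e$ and $z_*-z_e$, for each $e\in E$;
- $z_{\alpha_i}-z_{I,\alpha}$, for each $(I,\alpha)$ and $i\in I$;
- $z_*-\sum_\alpha z_{I,\alpha}$, for each $I$ with $1\le |I|\le 3$.

We identify a form with its coefficient vector, which lies in $[-1,1]^E$. The examples lie in $\mathbb R^E\times\mathbb R^E$, which has dimension $D=2|E|$. The positive points are
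$$P=\{(0,0)\}\cup\{(\phi,0),(0,\phi):\phi\in\mathcal F\}.$$

To draw a negative point, choose independent uniform signs $g(i,e)$ for $i\in[m]$ and $e\in B_i$. Define $p_g\in\mathbb R^E$ by
$$p_g(*)=\kappa_0,\qquad p_g(I,\alpha)=\kappa_{|I|}\prod_{i\in I}g(i,\alpha_i),\qquad p_g(e)=0\ \text{ for } e\in[d].$$
The norm $\Lambda=\|p_g\|_1$ does not depend on $g$. Set
$$\xi=\frac{\min(\tau,\zeta)}{3|E|},\qquad \gamma=\frac{\xi}{4\Lambda},$$
and let $Q$ be the distribution of $\gamma\cdot(p_g,p_{-g})$.

Note that $D=\mathrm{poly}(d,m)$, $1/\gamma=\mathrm{poly}(d,m,1/\tau,1/\zeta)$ and $|P|\le 2M+O(D)$.

### 3.2 The Case of a Solvable System

**Lemma 5** *If the system is solvable, there is $z\in\{0,1\}^E$ with $z_*=1$ such that the following holds for $w_1=(z,0)$ and $w_2=(0,z)$. Every $x\in P$ has $\langle w_1,x\rangle\ge0$ and $\langle w_2,x\rangle\ge0$. Every $x$ in the support of $Q$ has $\langle w_1,x\rangle\le-\gamma$ or $\langle w_2,x\rangle\le-\gamma$.*

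**Proof:** Take a Boolean solution $z$, and choose $a_i\in B_i$ with $z_{a_i}=1$ for each $i$. Set $z_*=1$. Set $z_{I,\alpha}=1$ if $\alpha=(a_i)_{i\in I}$, and $z_{I,\alpha}=0$ otherwise. Every form in $\mathcal F$ is nonnegative at $z$, which proves the claim about $P$.

Let $L=\sum_i g(i,a_i)$. By (3), $\langle z,p_g\rangle=p(L)$ and $\langle z,p_{-g}\rangle=p(-L)$. Since $m$ is odd, one of $L$ and $-L$ is a negative odd integer $L'$. Then $L'+2r$ is odd and hence nonzero, so $p(L')\le-1$. □

### 3.3 The Case of a Flat System

**Lemma 6** *If the original system is $(\tau,\zeta)$-flat, then for every $w\in\mathbb R^D$,*
$$\Pr_{x\sim Q}\Big[\langle w,x\rangle<\min_{v\in P}\langle w,v\rangle\Big]\le2^{-b}.\tag{4}$$

**Proof:** Write the minimum as $-\theta$. Since $0\in P$, we have $\theta\ge0$. Let $z\in\mathbb R^E$ be either half of $w$. Every form in $\mathcal F$ is at least $-\theta$ at $z$. Because $g$ and $-g$ have the same distribution, it suffices to prove
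$$\Pr_g[\gamma\langle z,p_g\rangle<-\theta/2]\le2^{-b-1}$$
and take a union bound over the two halves.

Suppose first that $\theta\ge\xi z_*$. Every coordinate satisfies $-\theta\le z_e\le z_*+\theta$, so $\|z\|_\infty\le2\theta/\xi$. Then $\gamma|\langle z,p_g\rangle|\le2\gamma\Lambda\theta/\xi=\theta/2$ for every $g$, and the probability is zero.

Now suppose that $\theta<\xi z_*$, so that $z_*>0$. We bound the probability that $\langle z,p_g\rangle<0$. This event is invariant under positive scaling, so we may assume that $z_*=1$ and that every form in $\mathcal F$ is at least $-\xi$ at $z$.

Let $\bar z$ be obtained by clipping each coordinate of $z$ to $[0,1]$. Then $\|z-\bar z\|_\infty\le\xi$, so every constraint has $C(\bar z)\ge-2\xi\ge-\zeta$. By flatness, the numbers $t_i=\max_{e\in B_i}\bar z_e$ have average at most $2\tau$.

For each $I$ and each $i\in I$, the forms in $\mathcal F$ give
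$$|z_{I,\alpha}|\le t_i+2\xi,\qquad \sum_\alpha|z_{I,\alpha}|\le1+\xi+2|E|\xi\le2 .$$
Hence $\sum_\alpha z_{I,\alpha}^2\le2t_i+4\xi$. A random element of a random set $I$ of a given size is uniform in $[m]$. So for each of the sizes 1, 2 and 3, the average of $\sum_\alpha z_{I,\alpha}^2$ over sets $I$ of that size is at most $4\tau+4\xi\le6\tau$.

Write $\langle z,p_g\rangle=\kappa_0(1+F(g))$. Then $F$ has degree at most 3, and distinct pairs $(I,\alpha)$ contribute distinct nonconstant monomials to it. Using $m\le r^2\le4m$ and $\kappa_1\le7r^2$,
$$\mathbf EF^2\le\frac{6\tau}{\kappa_0^2}\sum_{s=1}^3\binom ms\kappa_s^2\le6\tau\cdot\frac{49r^4m+32r^2m^2+6m^3}{16r^2m^2}\le90\tau .$$
By Markov's inequality, (1) and (2),
$$\Pr[F<-1]\le\mathbf E|F|^{b+1}\le\big(90\tau(b+1)^3\big)^{(b+1)/2}\le2^{-b-1}.\qquad\square$$

In particular, in the flat case an intersection of halfspaces that contains $P$ and rejects half of $Q$ has at least $2^{b-1}$ halfspaces.

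## 4 Hardness on the Boolean Cube

Any set of $s$ points of the cube is the set of solutions of a CNF with at most $ns$ clauses. So each positive point must be replaced by a distribution with large support. We do this by randomized rounding.

### 4.1 The Distribution

First add $\gamma/2$ to both $*$-coordinates of every positive and negative point, and then divide every point by 2. We keep the names $P$ and $Q$. All points now lie in $[-1,1]^D$, and (4) is unaffected. In Lemma 5, the bounds $0$ and $-\gamma$ become $\rho$ and $-\rho$, where $\rho=\gamma/4$. Set
$$\ell=2200b,\qquad \nu=\frac1{6b\ell},\qquad \eta=\frac\nu8,\qquad R=\Big\lceil\frac{4Db}{\eta^2\rho^2}\Big\rceil,\qquad n_0=DR .$$

Let $n_0\le n\le2^b$. Assign $R$ of the $n$ bits to each of the $D$ coordinates. Assign any remaining bits to one extra coordinate, which is 0 at every point. This extra coordinate does not affect (4). Write $e(i)$ for the coordinate to which bit $i$ is assigned.

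For a point $x$, let $\mu_x$ be the product distribution on $\{\pm1\}^n$ with $\mathbf Ey_i=\eta x_{e(i)}$.

**Definition 7** *The distribution $\mathcal D$ on labeled examples is as follows. With probability $1/2$, choose $v\in P$ uniformly and output $y\sim\mu_v$ with label 1. Otherwise choose $x\sim Q$ and output $y\sim\mu_x$ with label 0.*

### 4.2 The Case of a Solvable System

**Lemma 8** *If the system is solvable, some function in the class of two majorities has error at most $2^{-b}$ on $\mathcal D$.*

**Proof:** For $j=1,2$, let $A_j$ be the set of bits assigned to the support of the vector $w_j$ from Lemma 5. These two sets are disjoint. Under $\mu_x$, the sum $\sum_{i\in A_j}y_i$ has at most $DR$ terms and has mean $\eta R\langle w_j,x\rangle$.

If $|\langle w_j,x\rangle|\ge\rho$, Hoeffding's inequality shows that the sum has the sign of its mean, except with probability at most $\exp(-\eta^2\rho^2R/(2D))\le\exp(-2b)$. So $\mathrm{MAJ}_{A_1}\wedge\mathrm{MAJ}_{A_2}$ has error at most $2\exp(-2b)\le2^{-b}$. □

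### 4.3 The Case of a Flat System

**Lemma 9** *Suppose that (4) holds for every $w$. If $f$ is an intersection of $S$ halfspaces on $\{\pm1\}^n$, then*
$$\Pr_{x\sim Q,\;y\sim\mu_x}[f(y)=0]\le6400\,b\sum_{v\in P}\Pr_{y\sim\mu_v}[f(y)=0]+2S\cdot2^{-b}.$$

**Proof:** We begin with a coupling. Given $x$, $y\sim\mu_x$ and $v\in P$, form $y^v$ as follows. Independently for each $i$, with probability $\nu$, replace $y_i$ by a fresh sign with mean
$$\eta x_{e(i)}+(v_{e(i)}-x_{e(i)})/8 .$$
This mean lies in $[-1/2,1/2]$. So, conditioned on $x$ and $y$, the bits flip independently with probabilities in $[\nu/4,3\nu/4]$, and
$$\mathbf E[y^v_i-y_i\mid x,y]=\eta(v_{e(i)}-x_{e(i)})-\nu(y_i-\eta x_{e(i)}).\tag{5}$$
Averaging over $y$ shows that $y^v$ has distribution $\mu_v$.

*Claim.* For every halfspace there are a point $v\in P$ and a *bad* set of pairs $(x,y)$, of probability at most $2\cdot2^{-b}$, with the following property. If $(x,y)$ is not bad and the halfspace rejects $y$, then it rejects $y^v$ with conditional probability at least $1/(6400b)$.

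The claim implies the lemma. Indeed, if $f(y)=0$ and $(x,y)$ is not bad for any of the $S$ halfspaces, then $\sum_{v\in P}\Pr[f(y^v)=0\mid x,y]\ge1/(6400b)$. Taking expectations over $(x,y)$ gives the stated inequality.

To prove the claim, let the halfspace be $\langle u,y\rangle\ge\theta$. Order the bits so that $|u_1|\ge|u_2|\ge\cdots$, and put $u_i=0$ for $i>n$. Let $U_t=|u_{t\ell+1}|$ for $0\le t\le3b$. In each of two cases we choose a *head*, consisting of at most $3b\ell$ initial bits, and call the other bits the *tail*. With probability at least $1-3b\ell\nu=1/2$ no head bit is replaced, and this event is independent of what happens in the tail.

*Case 1: $U_{t+1}<U_t/2$ for every $t<3b$.* Take the first $3b\ell$ bits as the head, and take any $v\in P$. Let $U=U_{2b-2}$, which is positive. The absolute weights in the tail sum to at most $nU_{3b}\le2^bU_{3b}<U/4$.

Call $(x,y)$ bad if $\theta-U/2\le\langle u,y\rangle<\theta$. Consider the $b$ bits with absolute weights $U_0,U_2,\dots,U_{2b-2}$. Each of these weights is more than four times the next, so their $2^b$ signed sums differ pairwise by more than $U$. Once $x$ and the other bits are fixed, at most one setting of these $b$ bits is bad. The bad set therefore has probability at most $((1+\eta)/2)^b\le2\cdot2^{-b}$.

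If $y$ is rejected and $(x,y)$ is not bad, then $\langle u,y\rangle<\theta-U/2$. Changes in the tail move this sum by less than $U/2$. So $y^v$ is rejected whenever no head bit is replaced.

*Case 2: $U_{t+1}\ge U_t/2$ for some $t<3b$.* Take the first $t\ell$ bits as the head, and let $J$ be the tail. If $U_t=0$, all tail weights vanish, and the claim holds with any $v$ and an empty bad set. Otherwise let $\sigma^2=\sum_{i\in J}u_i^2$, and note that
$$\sigma^2\ge\ell U_{t+1}^2\ge\ell U_t^2/4>0 .$$

Define $w_e=\sum_{i\in J:\,e(i)=e}u_i$, and let $v\in P$ minimize $\langle w,v\rangle$. Call $(x,y)$ bad if
$$\langle w,x\rangle<\langle w,v\rangle\qquad\text{or}\qquad\sum_{i\in J}u_i(y_i-\eta x_{e(i)})<-\sqrt{2b}\,\sigma .$$
By (4) and Hoeffding's inequality, the bad set has probability at most $2\cdot2^{-b}$.

Condition on a pair $(x,y)$ that is not bad, and let $\Delta=\sum_{i\in J}u_i(y^v_i-y_i)$. By (5),
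$$\mathbf E\Delta\le\eta\langle w,v-x\rangle+\nu\sqrt{2b}\,\sigma\le\nu\sqrt{2b}\,\sigma .$$
The bounds on the flip probabilities show that the variance $V$ of $\Delta$ is at least $\nu\sigma^2/2$. The variable $Z=\Delta-\mathbf E\Delta$ is a sum of independent centered terms, each of absolute value at most $2U_t$. Moreover,
$$4U_t^2\le\frac{16\sigma^2}{\ell}\le\frac{32V}{\nu\ell}=192\,bV .$$
Hence $\mathbf EZ^4\le3V^2+4U_t^2V\le KV^2$ with $K=200b$. Since $\nu=1/(13200b^2)\le1/(64bK)$, we have
$$\nu\sqrt{2b}\,\sigma\le\frac14\sqrt{\frac{\nu\sigma^2}{2K}}\le\frac14\sqrt{\frac VK}.$$
Lemma 3 now gives $\Pr[\Delta\le0]\ge1/(16K)$. So with probability at least $1/(32K)=1/(6400b)$, we have $\Delta\le0$ and no head bit is replaced. In that event $\langle u,y^v\rangle\le\langle u,y\rangle$, which proves the claim. □

Set
$$\epsilon_0=\frac1{20000\,b\,|P|}.$$

**Corollary 10** *If the system is $(\tau,\zeta)$-flat, every intersection of at most $2^{b-3}$ halfspaces has error at least $\epsilon_0$ on $\mathcal D$.*

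**Proof:** If the error is $\epsilon$, Lemmas 6 and 9 give $1-2\epsilon\le12800\,b|P|\epsilon+1/4$. □

We can now use a learner to tell the two kinds of system apart. Recall that $n_0=\mathrm{poly}(d,m,1/\tau,1/\zeta)$, independently of $M$, and that $1/\epsilon_0\le M\cdot\mathrm{poly}(d,m,1/\tau)$.

**Theorem 11** *Assume (2), $n_0\le n\le2^b$ and $2^{-b}\le\epsilon\le\epsilon_0/8$. Suppose that two majorities are learnable by intersections of halfspaces in time $T=T(n,\epsilon)\le2^b/100$. Then solvable systems can be distinguished from $(\tau,\zeta)$-flat systems with bounded error, in time polynomial in $T$, $n$, $1/\epsilon$ and the description length of the system.*

**Proof:** Run the learner on examples from $\mathcal D$, and reject if it does not output a hypothesis within $T$ steps. Test the hypothesis on $O(1/\epsilon_0)$ fresh examples, and accept if its empirical error is at most $\epsilon_0/2$. By the Chernoff bound, this test distinguishes error at most $\epsilon_0/4$ from error at least $\epsilon_0$ with probability $0.99$.

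If the system is flat, the hypothesis has at most $T\le2^{b-3}$ halfspaces. By Corollary 10 we accept with probability at most $0.01$.

If the system is solvable, then with probability at least $1-T2^{-b}\ge0.99$ every label the learner sees agrees with the function from Lemma 8. So with probability at least $2/3-0.01$, the hypothesis has error at most $\epsilon+2^{-b}\le\epsilon_0/4$ on $\mathcal D$. We accept with probability at least $0.6$. □

## 5 The Exponential Lower Bound

In Theorem 11, a large number of constraints costs accuracy but does not increase the dimension. The following reduction takes advantage of this.

**Theorem 12** *Fix an integer $k\ge1$. A 3CNF formula $\varphi$ on $N\ge100$ variables can be transformed in time $2^{O(N^{4/k}\log N)}$ into a system and a parameter $\zeta$ with $d,m,1/\zeta\le\mathrm{poly}(N)$. If $\varphi$ is satisfiable, the system is solvable. Otherwise it is $(N^{-4},\zeta)$-flat.*

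### 5.1 The System

Let $h=\lceil N^{1/k}\rceil$, let $q$ be a prime with $kh^2\le q\le2kh^2$, and let $\mathbb F=\mathbb F_q$. Identify the variables of $\varphi$ with distinct points of $\{0,\dots,h-1\}^k\subseteq\mathbb F^k$. Set
$$t=10k,\qquad \zeta=\frac1{12kt\,q^{t+2}N^{10}} .$$

There is a variable $z_\pi$ for every set $\pi\subseteq\mathbb F^k\times\mathbb F$ of size at most $t+1$. It is meant to indicate that a polynomial extending the assignment takes the value $\beta$ at $v$, for every $(v,\beta)\in\pi$. We write $\pi+(v,\beta)$ for $\pi\cup\{(v,\beta)\}$.

There is a block for every tuple $(v_1,\dots,v_t)\in(\mathbb F^k)^t$. It consists of the sets $\{(v_1,\beta_1),\dots,(v_t,\beta_t)\}$ with $\beta_1,\dots,\beta_t\in\mathbb F$.

For an axis-parallel line $W\subseteq\mathbb F^k$ and a function $u:W\times\mathbb F\to[-1,1]$, define
$$\mathrm{low}(u)=\min_f\sum_{v\in W}u(v,f(v)),$$
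where $f$ ranges over the polynomials of degree less than $h$ on $W$. The constraints are the following.

**(C1)** $-z_\pi$, whenever $\pi$ gives two different values to the same point.

**(C2)** $\frac14\big(\sum_{i=1}^3z_{\pi+(j_i,\beta_i)}-z_\pi\big)$, for every $\pi$ with $|\pi|\le t$ and every clause of $\varphi$. Here the $i$th literal of the clause says that variable $j_i$ has value $\beta_i\in\{0,1\}$.

**(C3)** $\frac1{2q^2}\big(\sum_{v\in W,\,\beta\in\mathbb F}u(v,\beta)z_{\pi+(v,\beta)}-\mathrm{low}(u)z_\pi\big)$, for every $\pi$ with $|\pi|\le t$, every axis-parallel line $W$, and every $u:W\times\mathbb F\to[-1,1]$ whose values are multiples of $\zeta$.

These are normalized as Definition 4 requires. Since $k$ is fixed, $d$, $m$ and $1/\zeta$ are polynomial in $N$. The number of constraints is at most $\mathrm{poly}(N)\cdot(2/\zeta+1)^{q^2}=2^{O(N^{4/k}\log N)}$. Each value $\mathrm{low}(u)$ is found by trying $q^h$ polynomials, so the system can be written down in the stated time.

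### 5.2 The Case of a Satisfiable Formula

**Lemma 13** *If $\varphi$ is satisfiable, the system is solvable.*

**Proof:** By interpolation, extend a satisfying assignment to a polynomial $A:\mathbb F^k\to\mathbb F$ of degree less than $h$ in each variable. Set $z_\pi=1$ if $A(v)=\beta$ for every $(v,\beta)\in\pi$, and $z_\pi=0$ otherwise. Every block contains a 1, and (C1) is zero.

If $z_\pi=0$, the constraints (C2) and (C3) for $\pi$ are zero. If $z_\pi=1$, then (C2) is nonnegative because the clause is satisfied, and (C3) is nonnegative because the restriction of $A$ to $W$ has degree less than $h$. □

### 5.3 The Case of an Unsatisfiable Formula

Fix $z\in[0,1]^d$ at which every constraint is at least $-\zeta$, and put $\zeta_1=4q^2\zeta$. For $|\pi|\le t$ and an arbitrary $u:W\times\mathbb F\to[-1,1]$, we have
$$\sum_{v\in W,\,\beta\in\mathbb F}u(v,\beta)z_{\pi+(v,\beta)}\ge\mathrm{low}(u)z_\pi-\zeta_1.\tag{6}$$
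To see this, round $u$ to multiples of $\zeta$ and apply (C3). Rounding changes the left side by at most $q^2\zeta$ and $\mathrm{low}(u)$ by at most $q\zeta$. The slack in (C3) contributes $2q^2\zeta$.

Two low-degree polynomials that differ at one point differ almost everywhere. The next lemma is a fractional version of this fact.

**Lemma 14** *Let $\pi_0$ and $\pi_1$ have size at most $t$, and suppose that $(j,0)\in\pi_0$ and $(j,1)\in\pi_1$ for some point $j$. Define*
$$Y(v)=\sum_{\beta\in\mathbb F}z_{\pi_0+(v,\beta)}\,z_{\pi_1+(v,\beta)} .$$
*Then $\mathbf E_{v\in\mathbb F^k}Y(v)\le z_{\pi_0}z_{\pi_1}/h+3k\zeta_1$.*

**Proof:** Fix an axis-parallel line $W$ and a point $v_0\in W$. For $v\in W$, let $\chi(v)=\mathbf 1[v=v_0]-1/q$. If $f$ and $f'$ are polynomials of degree less than $h$ on $W$, then
$$\sum_{v\in W}\chi(v)\,\mathbf 1[f(v)=f'(v)]\ge-h/q .$$
Indeed, the sum is zero if $f=f'$, and otherwise the two polynomials agree at fewer than $h$ points.

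Apply (6) to $\pi_1$ with $u(v,\beta)=\chi(v)\mathbf 1[\beta=f(v)]$. For every $f$, this gives
$$\sum_{v\in W}\chi(v)\,z_{\pi_1+(v,f(v))}\ge-\frac hq z_{\pi_1}-\zeta_1 .$$
In other words, the function $u'(v,\beta)=\chi(v)z_{\pi_1+(v,\beta)}$ has $\mathrm{low}(u')\ge-\frac hqz_{\pi_1}-\zeta_1$. Now apply (6) to $\pi_0$ with $u'$. The left side is $Y(v_0)-\mathbf E_{v\in W}Y(v)$, so
$$\mathbf E_{v\in W}Y(v)\le Y(v_0)+\frac hq z_{\pi_0}z_{\pi_1}+2\zeta_1.\tag{7}$$

For every $\beta$, at least one of $\pi_0+(j,\beta)$ and $\pi_1+(j,\beta)$ gives two values to $j$. So (C1) implies $Y(j)\le q\zeta\le\zeta_1$.

Start at $j$ and replace its $k$ coordinates, one at a time, by uniform elements of $\mathbb F$. The final point is uniform in $\mathbb F^k$. Applying (7) at each step and using $kh/q\le1/h$ proves the lemma. □

**Lemma 15** *If $\varphi$ is unsatisfiable, the system is $(N^{-4},\zeta)$-flat.*

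**Proof:** For a variable $j$ of $\varphi$ and $0\le s\le t$, define
$$X_s(j)=\mathop{\mathbf E}_{v_1,\dots,v_s}\ \sum_{\beta_1,\dots,\beta_s}z_{\omega+(j,0)}\,z_{\omega+(j,1)},\qquad\text{where }\omega=\{(v_1,\beta_1),\dots,(v_s,\beta_s)\}.$$
The points $v_i$ are independent and uniform in $\mathbb F^k$. We have $X_0(j)\le1$. For $s<t$, applying Lemma 14 to each term gives $X_{s+1}(j)\le X_s(j)/h+3kq^s\zeta_1$. By the choice of $t$ and $\zeta$,
$$X_t(j)\le h^{-t}+3kt\,q^t\zeta_1\le2N^{-10}.\tag{8}$$

Next fix any $\omega$ of size at most $t$. For each variable $j$, choose $a_j\in\{0,1\}$ to maximize $z_{\omega+(j,a_j)}$. This assignment falsifies some clause. By (C2), some variable $j$ of that clause has $z_{\omega+(j,1-a_j)}\ge(z_\omega-4\zeta)/3$, and $z_{\omega+(j,a_j)}$ is at least as large. Therefore
$$z_\omega\le4\zeta+3\Big(\sum_jz_{\omega+(j,0)}\,z_{\omega+(j,1)}\Big)^{1/2}.$$

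To bound the maximum of $z_\omega$ over a block, sum the quantity under the square root over the block. Then average over the blocks. By Jensen's inequality and (8), the average of the maxima is at most
$$4\zeta+3\Big(\sum_jX_t(j)\Big)^{1/2}\le4\zeta+3\sqrt2\,N^{-9/2}\le N^{-4}.\qquad\square$$

Lemmas 13 and 15 prove Theorem 12.

**Proof: (of Theorem 1)** We may assume that $\lambda<1$ and that $N$ is large. Fix an integer $k>4c/\lambda$ and apply Theorem 12. Take $\tau=N^{-4}$ and $b=N$, so that (2) holds. Let $n=n_0$ and $\epsilon=\epsilon_0/8$.

Then $n\le N^{c'}$ for a constant $c'$ that depends only on $k$. Also $\log(1/\epsilon)=O(N^{4/k}\log N)$, so $\log^c(1/\epsilon)=o(N^\lambda)$. Set $\delta=\lambda/c'$. The learner runs in time $2^{O(N^\lambda)}\le2^N/100$, and we have $n\le2^N$ and $\epsilon\ge2^{-N}$. So Theorem 11 applies, and decides whether $\varphi$ is satisfiable in time $2^{O(N^\lambda)}$. □

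## 6 Hardness at Inverse-Polynomial Error

For Theorem 2 we need a system whose number of constraints is polynomial in its number of variables. We start from the following result of Dinur, Harsha and Kindler.

**Theorem 16** *[DHK15] 3SAT on $N$ variables has a nonadaptive polynomial-time PCP verifier that uses $O(\log N)$ random bits and makes $(\log\log N)^{O(1)}$ queries to a proof over an alphabet of size at most $\mathrm{poly}(N)$. It has perfect completeness and soundness error $N^{-\Omega(1)}$.*

Consider a verifier with perfect completeness, at most $k$ queries, alphabet $\Sigma$ and soundness error $s$. We may assume that each random string has an accepting answer, since otherwise the formula is unsatisfiable.

Introduce a variable $z_{j,\beta}$ for each position $j$ that can be queried and each $\beta\in\Sigma$. Introduce a variable $z_{\omega,\alpha}$ for each random string $\omega$ and each accepting assignment $\alpha$ to the positions queried on $\omega$. For each $\omega$, the variables $z_{\omega,\alpha}$ form a block. The constraints are
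$$\frac{1-\sum_\beta z_{j,\beta}}{|\Sigma|+1}\quad\text{for each } j,\qquad\qquad\frac{z_{j,\alpha(j)}-z_{\omega,\alpha}}2\quad\text{for each }(\omega,\alpha)\text{ and each } j\text{ queried on }\omega .$$

**Lemma 17** *If the formula is satisfiable, this system is solvable. Otherwise it is $(\tau,\zeta)$-flat whenever $8s^{1/(k+1)}\le\tau\le1$ and $\zeta=\tau/(8(|\Sigma|+1))$.*

**Proof:** If some proof is always accepted, the indicators of its symbols and its answers form a Boolean solution.

Conversely, suppose that $z\in[0,1]^d$ makes every constraint at least $-\zeta$, and that its block maxima have average greater than $\tau$. Then for at least a $\tau/2$ fraction of the strings $\omega$, some $\alpha$ has $z_{\omega,\alpha}\ge\tau/2$. For such a pair, $z_{j,\alpha(j)}\ge\tau/4$ at every queried position $j$.

We also have $\sum_\beta z_{j,\beta}\le2$ for every $j$. So we can choose the symbols of a proof independently, putting $\beta$ at position $j$ with probability at least $z_{j,\beta}/2$. The verifier accepts this proof with probability at least $(\tau/2)(\tau/8)^k>s$. Hence the formula is satisfiable. □

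**Proof: (of Theorem 2)** Let $k=\lceil(\log\log N)^{a_0}\rceil$ bound the number of queries in Theorem 16, where $a_0\ge1$ is a constant. Apply Lemma 17 with $\tau$ the reciprocal of an integer and $8s^{1/(k+1)}\le\tau\le16s^{1/(k+1)}$. Then $d$, $m$, $M$, $1/\tau$ and $1/\zeta$ are all at most $N^{O(k)}$, and the largest $b$ satisfying (2) is $N^{\Omega(1/k)}$.

Take $n=\max(n_0,\lceil8/\epsilon_0\rceil,N)$ and $\epsilon=1/n$. For large $N$ we have $n\le N^{O(k)}\le2^b$, and hence $2^{-b}\le\epsilon\le\epsilon_0/8$. With $a=2a_0+1$,
$$n^{1/(\log\log n)^a}\le N^{O(1/(k\log\log N))}=o(b).$$
So the running time of the learner is at most $2^b/100$, and is also $2^{N^{o(1)}}$. Theorem 11 completes the proof. □

**Remark 18** *The sliding scale conjecture [BGLR93] asserts that Theorem 16 holds with a constant number of queries. If it is true, the same proof gives a lower bound of $2^{n^{\Omega(1)}}$ at error $1/n$, under the assumption that 3SAT needs randomized time $2^{N^{\Omega(1)}}$.*

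### 6.1 Discussion: Relationship to Previous Work

The results of [KS11, GS21] are stronger than ours in two respects: they rule out weak learning, and they allow any function of the constantly many halfspaces. Our theorems require small error and an intersection.

For our examples, some restriction on the form of the hypothesis is unavoidable. In Lemma 5, exactly one of $p(L)$ and $p(-L)$ is negative. So the product of the two target linear forms separates the examples, and linear programming finds an accurate threshold function of degree two in polynomial time. The exponential cost comes entirely from requiring an intersection of halfspaces as the output.

We have not optimized $\delta$, and the value given by the proof is small. Its best value remains open, as does an exponential lower bound at constant error.
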